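# The density of the position of the maximum for a log-correlated Gaussian process on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Le Doussal predicted the integer moments of the position of the maximum of a log-correlated Gaussian process on $[0,1]$ with edge charges $a,b$. They left its density and its tails open. For all $a,b>-2$ we prove an exact formula for the density of the averaged critical Gibbs measure, which has the predicted moments. For $a,b\ge0$ and a smooth, even, compactly supported cut-off, this measure is the limit law of the position of the maximum. The formula consists of one integral and finitely many residues, built from Barnes functions and an explicit power series. It extends to averages weighted by a negative power of the partition function, which encode the correlation between position and value. As $y\to0$ the density is asymptotic to an explicit constant times $y^a\log(1/y)$ if $a>0$, times $1$ if $a=0$, and times $y^{a+a^2/4}\log^{-3/2}(1/y)$ if $a<0$.

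## 1. Introduction

The extremes of logarithmically correlated Gaussian processes are governed by a freezing transition [2], and in a few one-dimensional geometries their laws can be found exactly. The law of the *value* of the maximum was predicted for the circle in [3] and for the interval in [4]. The subcritical chaos formula behind the second prediction was proved by Remy and Zhu [5].

Less is known about the *position*. Fyodorov and Le Doussal [1] expressed the moments of the $\beta$-Jacobi ensemble as sums over partitions and continued them to zero particles and Dyson index $-2$. With the freezing-duality conjecture, this predicts every positive integer moment of the position. They asked for the distribution itself, its tails, and its joint law with the value. For an edge charge $a$ they suggested a density behaving like $y^a$.

The purpose of this paper is to compute the density and its edge behaviour, without replicas and without the freezing-duality conjecture.

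The closest earlier work comes from Liouville field theory. Cao, Le Doussal, Rosso and Santachiara [7, 8] predicted that the corresponding density for the two-dimensional free field is a Liouville four-point function. They also explained how discrete terms and logarithmic corrections appear at short distance. Baverez and Wong [9] proved short-distance asymptotics of this kind for subcritical Liouville correlations. Our formula has the shape expected from a limit, at central charge $25$, of the Ponsot–Teschner fusion transformation [10]. For rigorous results on that transformation and on the boundary bootstrap, see [11, 12] and the references there. Our proof does not use these results.

## 2. Model, method and main results

### 2.1 The model

Let $X$ be the centred Gaussian field on $(-1,2)$ with covariance $-2\log|x-y|$. For $0<\beta<1$ let $M_\beta$ be the chaos measure $e^{\beta X-\beta^2\mathbb EX^2/2}dy$, and let $M=\lim_{\beta\uparrow1}M_\beta/(1-\beta)$ be the critical chaos. This limit exists in probability and has no atoms. The mass of a compact interval has finite moments of all orders below $1$, negative orders included [13].

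For $a,b>-2$ and $n\le0$ define
$$
Z(f)=\int_0^1f(y)\,y^a(1-y)^b\,M(dy),\qquad Z=Z(1),\qquad \int f\,d\mathcal P_n=\frac{\mathbb E[Z^{n-1}Z(f)]}{\mathbb E[Z^n]}. \tag{1}
$$
Thus $\mathcal P_0$ is the averaged critical Gibbs measure. We check in Section 3.1 that its moments are those predicted in [1], where $a,b$ are written $\bar a,\bar b$.

### 2.2 The density

Throughout, for a complex variable $m$, we write
$$
A=a+2,\quad B=b+2,\quad n^*=a+b+2-n,\quad \nu=n^*-n,
$$
$$
m'=A-m,\qquad p=m-A/2,\qquad h=mm'=A^2/4-p^2 .
$$
With $G$ the Barnes function, put
$$
\Lambda(\mu)=\frac{\sin\pi\mu}{\pi}\,G(1-\mu)\,G(1+\mu)\,G(\mu-n)\,G(\mu+B-n),
$$
$$
J(m)=\frac{G(1-n)G(A-n)G(B-n)G(A+B-n)}{\Gamma(1-n)}\,\frac{G(2p)G(-2p)}{\Lambda(m)\Lambda(m')},\qquad \Phi(m)=\frac{\sin\pi h}{\pi}J(m). \tag{2}
$$
Next let
$$
\tau(\mu)=\frac{(\mu-n)(\mu-n^*)(\mu+1)(\mu+1-A)}{(2\mu-A)(2\mu-A+1)},\qquad \Delta_{k,j}=k+j(j+2p).
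$$
Define $e_{k,j}$ by $e_{0,0}=1$, $e_{k,j}=0$ for $|j|>k$, and
$$
\begin{aligned}\Delta_{k,j}\,e_{k,j}={}&\big(\Delta_{k,j}-1-b-\tau(m+j)-\tau(m'-j)\big)e_{k-1,j}\\&+\tau(m+j-1)\,e_{k-1,j-1}+\tau(m'-j-1)\,e_{k-1,j+1}.\end{aligned}\tag{3}
$$
Finally set
$$
F_m(y)=\sum_{k\ge0}y^k\sum_{|j|\le k}e_{k,j}=1+\frac{(1+h)(4-4p^2+\nu^2-B^2)}{8(1-p^2)}\,y+\cdots .
$$

**Theorem 1.** *Let $a,b>-2$ and $n\le0$. The series $F_m(y)$ converges for $|y|<1$ and $p\notin\mathbb Q$, and its sum is meromorphic in $m$. The measure $\mathcal P_n$ has a real-analytic density on $(0,1)$. If $a<0$ or $a$ is irrational, this density is*
$$
\mathcal P_n(y)=\frac1{4\pi i}\int_{A/2+i\mathbb R}\Phi(m)\,y^{h-1}F_m(y)\,dm-\sum_{l\in\mathbb Z,\ 1\le l<A/2}\operatorname*{Res}_{m=l}\big[\Phi(m)\,y^{h-1}F_m(y)\big], \tag{4}
$$
*and the integral converges absolutely. At rational $a\ge0$ the density is the limit of (4) in $a$, locally uniformly in $y$.*

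### 2.3 Behaviour at the edges

**Theorem 2.** *Let $b>-2$, $n=0$ and $L=\log(1/y)$. As $y\to0$ the following hold.*

*(i) If $-2<a<0$,*
$$
\mathcal P_0(y)\sim\frac{G(A)G(B)G(A+B)\sin(\pi A^2/4)}{2\pi^{3/2}\Lambda(A/2)^2}\;y^{a+a^2/4}L^{-3/2}.
$$

*(ii) If $a=0$, then $\mathcal P_0(y)=(b+2)\big(1-(\pi L)^{-1/2}+O(L^{-3/2})\big)$.*

*(iii) If $a>0$, then for some $\delta>0$*
$$
\mathcal P_0(y)=\frac{\Gamma(a+b+3)}{\Gamma(a)\Gamma(b+2)}\,y^a\,(aL-\ell)+O(y^{a+\delta}),
$$
*where $\ell=(2-a)\psi(a)+(a+b+2)\psi(a+b+3)-(b+2)\psi(b+3)-2\psi(1)$ and $\psi=\Gamma'/\Gamma$.*

The edge $y=1$ is obtained by exchanging $a$ and $b$. So the pure power $y^a$ suggested in [1] holds only at $a=0$. A repelling charge produces an extra logarithm, and an attracting charge changes the exponent.

### 2.4 The position of the maximum

Let $\rho\ge0$ be smooth, even, compactly supported and of unit mass, and let $X_\varepsilon=X*\varepsilon^{-1}\rho(\cdot/\varepsilon)$. Put $m_\varepsilon=2\log\frac1\varepsilon-\frac32\log\log\frac1\varepsilon$. Appendix B deduces the following from the freezing theorem of Bertacco and Hairer [14].

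**Proposition 3.** *Let $a,b\ge0$. Let $y_\varepsilon$ maximise $X_\varepsilon(y)+a\log y+b\log(1-y)$ on $[0,1]$, with maximal value $W_\varepsilon$. For a constant $c_\rho$, the pair $(y_\varepsilon,W_\varepsilon-m_\varepsilon-c_\rho)$ converges in law to a pair $(y_*,W_*)$ such that*
$$
\mathbb E\big[f(y_*)e^{nW_*}\big]=\Gamma(1-n)\,\mathbb E[Z^n]\int f\,d\mathcal P_n,\qquad n\le0 .
$$

Hence $y_*$ has density $\mathcal P_0$. Given the law of the value, (4) also determines the joint law of position and value. Two cases were singled out in [1].

*Fractional Brownian motion with Hurst index $0$.* Here $a=b=0$, and the limit in Theorem 1 is
$$
\mathcal P_0(y)=2F_1(y)-\frac2\pi\int_{\mathbb R}\frac{\sin\pi s^2}{\pi s^2}\,\frac{\sinh2\pi s}{2\pi s}\,\frac{|G(1+2is)|^2}{(1+s^2)|G(1+is)|^8}\,y^{s^2}F_{1+is}(y)\,ds. \tag{5}
$$
Its low moments are close to those of the uniform law, yet the density tends to $2$ at both edges.

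*The law predicted for GUE characteristic polynomials.* Here $a=b=1$, the spectral variable is $1-2y$, and
$$
\mathcal P_0(y)=12\,y\big(\log(1/y)-\tfrac{17}6\big)+O(y^{1+\delta}).
$$
This law therefore does not have the square-root edge of the semicircle. We do not prove that the maximiser of the GUE polynomial converges to it.

### 2.5 Method

As in [5, 6], we start from a second-order equation of Belavin–Polyakov–Zamolodchikov type. Ours is a partial differential equation, and the Stieltjes transform of $\mathcal P_n$ is a boundary derivative of its solution. In elliptic coordinates it becomes a heat equation. This change of variables and the accompanying product of theta functions are known [16, 17], and expansion in the elliptic nome goes back to Zamolodchikov [20].

We construct series solutions of the heat equation with explicit bounds, and superpose them so as to meet the boundary conditions. On a small open set of parameters the bounds are strong enough for a maximum principle to identify the superposition. Analytic continuation gives the remaining parameters.

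## 3. Calculations with the differential equation

### 3.1 The equation and the moments

Let $T$ be a smooth map of $[0,1]$ into itself with $T'>0$. Let $Y_1,Y_2$ be smooth centred Gaussian fields, independent of $X$, such that $X\circ T+Y_1$ and $X+Y_2$ have the same covariance. The law of a subcritical chaos depends only on the covariance and the reference measure [21]. Dividing by $1-\beta$ and letting $\beta\uparrow1$ gives, for the pull-back $T^*M$,
$$
e^{Y_1-\mathbb EY_1^2/2}\,T^*M\overset{\rm law}=T'\,e^{Y_2-\mathbb EY_2^2/2}\,M. \tag{6}
$$
Taking $T(y)=ry$ yields $\mathbb E[M([0,r])^s]=r^{2s-s^2}\mathbb E[M([0,1])^s]$ for $0<s<1$. Summing over dyadic shells at both ends shows that $\mathbb EZ^s<\infty$ for small $s>0$. Also $Z\ge{\rm const}\cdot M([\frac14,\frac34])$. Hence (1) is well defined, and by dominated convergence $\mathcal P_n$ is weakly continuous in $(a,b,n)$.

For $w,z>0$ let $\varrho(y)=(w+y)/(z+y)$ and
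$$
U(w,z)=\frac{\mathbb E[Z(\varrho)^n]}{\mathbb E[Z^n]},\qquad S(z)=\int\frac{\mathcal P_n(dy)}{z+y}.
$$
Then $U(z,z)=1$ and $U_w(z,z)=nS(z)$.

**Lemma 4.** *The function $U$ satisfies*
$$
w(1+w)U_{ww}-\big[(a+1)(1+w)+(b+1)w\big]U_w+\frac{w(1+w)U_w+z(1+z)U_z}{w-z}+nn^*U=0. \tag{7}
$$

*Proof.* Put $r(y)=1/(w+y)$, $f(y)=y(y-1)r(y)$ and $T(y)=y+\varepsilon f(y)$, with $\varepsilon>0$ small. This is a diffeomorphism of $[0,1]$, and
$$
\frac{T(x)-T(y)}{x-y}=(1+\varepsilon)\Big(1-\frac{\varepsilon w(1+w)}{1+\varepsilon}\,r(x)r(y)\Big).
$$
So (6) holds with $Y_1$ constant of variance $2\log(1+\varepsilon)$ and
$$
Y_2=\sum_{k\ge1}\sqrt{2/k}\,\Big(\frac{\varepsilon w(1+w)}{1+\varepsilon}\Big)^{k/2}r^kN_k ,
$$
where the $N_k$ are independent standard Gaussians.

Integrate $(\varrho\circ T)\,T^a(1-T)^b$ against both sides of (6), take $n$-th moments, and compare the terms of order $\varepsilon$. The remainder is $O(\varepsilon^{3/2})$, because $f(y)/y$ and $f(y)/(1-y)$ are bounded and $\varepsilon^{-1/2}\sup|Y_2|$ has uniformly Gaussian tails. Writing $\langle\cdot\rangle=Z(\varrho\,\cdot)/Z(\varrho)$, we find
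$$
n(n-1)\,\mathbb E[Z(\varrho)^n]=\mathbb E\Big[Z(\varrho)^n\Big(n\big\langle f'+f\big(\tfrac{\varrho'}\varrho+\tfrac ay-\tfrac b{1-y}\big)\big\rangle+n(n-1)w(1+w)\langle r\rangle^2\Big)\Big].
$$
The function in the first average equals
$$
a+b+1-\big[(a+1)(1+w)+(b+1)w\big]r+\frac1{w-z}\Big(w(1+w)r-\frac{z(1+z)}{z+y}\Big).
$$
The derivatives $U_w,U_{ww},U_z$ correspond to inserting $n\langle r\rangle$, $n(n-1)\langle r\rangle^2$ and $-n\langle(z+y)^{-1}\rangle$. This gives (7). ∎

We need three rewritings of (7). In the variables $(v,z)$, with $v=w/z$ and $D=v\partial_v$, it reads
$$
\mathcal LU+(1+z)zU_z+z\,\mathcal TU=0, \tag{8}
$$
$$
\mathcal L=(1-1/v)D(D-A),\qquad\mathcal T=(v-1)(D-n)(D-n^*)=v\mathcal L+(v-1)(nn^*-bD).
$$
In the variables $(w,z)$, with $D=w\partial_w$ and $\mathcal L_\infty=D(D-A+1)+w(D-n)(D-n^*)$, it reads
$$
\mathcal L_\infty U+(1+z)zU_z+z\big[(1+1/w)D-w^{-1}\mathcal L_\infty\big]U=0. \tag{9}
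$$
In the variables $(x,z)$, with $x=z/w$ and $u=x^nU$, it reads
$$
(1-x)\Big[\big(x+\tfrac{x^2}z\big)u_{xx}+\big(1+\nu+\tfrac{(A+1-2n)x}z\big)u_x+\tfrac{n(n-A)}z\,u\Big]+(1+z)u_z=0. \tag{10}
$$

The function $u$ is holomorphic in $(1/w,1/z)$ near the origin. Hence $u=\sum_kz^{-k}u_k(x)$, with $u_0=1$ and $u_k$ a polynomial of degree at most $k$. Equation (10) expresses $(1-x)(xu_k''+(1+\nu)u_k')-ku_k$ in terms of $u_{k-1}$. This operator is triangular, with diagonal entries $-i(i+\nu)-k$ for $0\le i\le k$. They are nonzero when $k\geq1$ and $\operatorname{Re}\nu>-2$. Also $u_k=0$ at $n=0$. Therefore
$$
\int y^k\,d\mathcal P_n=(-1)^{k-1}u_k'(1)/n,\qquad k\ge1, \tag{11}
$$
is a rational function of $(a,b,n)$ with no pole for $\operatorname{Re}\nu>-2$.

These are the moments of [1]. Indeed, consider the Jacobi ensemble with $n$ particles and Dyson index $2\kappa>0$, and integrate by parts along the same vector field $f$ (compare [19]). The average of $\prod_i\varrho(y_i)$ then satisfies (7), with the first term multiplied by $-\kappa$ and with $n^*$ replaced by $a+b+1+\kappa(n-1)$. The same recursion gives the Jacobi moments as rational functions of $(\kappa,a,b,n)$ that reduce to (11) at $\kappa=-1$. The partition sums of [1] are also rational, so they are these functions.

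### 3.2 Elliptic form

In Sections 3.2–3.4 the parameters $A,B,n$ may be complex. Let $q=e^{-t}$ and, with Jacobi theta functions of nome $q$, put
$$
w=\frac{\theta_2(0)^2\,\theta_2(\xi/2i)^2}{\theta_4(0)^2\,\theta_4(\xi/2i)^2},\qquad z=\frac{\theta_2(0)^4}{\theta_4(0)^4},\qquad\zeta_1=e^{-\xi},\quad\zeta_2=e^{\xi-t}.
$$
The function $w$ is even in $\xi$, with periods $2\pi i$ and $2t$. At $\xi=0,\ i\pi,\ t+i\pi,\ t$ it takes the values $z,\ 0,\ -1,\ \infty$.

Call a function a *unit* if it is holomorphic and nonzero for $|\zeta_1|,|\zeta_2|<1$ and equals $1$ at the origin. By Jacobi's product formulas, $w/(4\zeta_2)$, $1/(4\zeta_1v)$, $1+w$ and $1-1/v$ are units. As $t\to0$ with $\sigma=\pi\xi/(2t)$ bounded, the modular transformation gives
$$
16z\simeq e^{\pi^2/t},\qquad x\simeq\cos^2\sigma,\qquad1-x\simeq\sin^2\sigma, \tag{12}
$$
with relative errors $O(e^{-\pi^2/t})$. Define
$$
\mathfrak p(\xi)=\sum_{l\in\mathbb Z}\frac1{4\sinh^2(\xi/2+lt)}=\sum_{k\ge1}\frac{k\,\zeta_1^k(1+\zeta_2^{2k})}{1-(\zeta_1\zeta_2)^{2k}},
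$$
$$
\mathcal V=\tfrac34\,\mathfrak p(\xi)+(A^2-\tfrac14)\,\mathfrak p(\xi+i\pi)+(B^2-\tfrac14)\,\mathfrak p(t-\xi+i\pi)+(\nu^2-\tfrac14)\,\mathfrak p(t-\xi).
$$

**Lemma 5.** *There is a function*
$$
\Theta=\varkappa(t)\,\frac{w^{1/4-A/2}(1+w)^{1/4-B/2}(w-z)^{-1/4}}{\theta_4(\xi/2i)}=e^{-A\xi/2+A^2t/4}\times\text{unit},
$$
*entire in $(A,B,n)$, such that $U$ solves (7) if and only if $\Psi=\Theta U$ solves*
$$
\Psi_{\xi\xi}-\Psi_t=\mathcal V\Psi. \tag{13}
$$
*For real parameters, as $t\to0$ with $\sigma$ bounded,*
$$
|\Theta|=z^{\nu^2/4+o(1)}\,|\cos\sigma|^{A+B-3/2}\,|\sin\sigma|^{-1/2}. \tag{14}
$$

The computation is in Appendix A.

### 3.3 Series solutions

For $i,j\ge0$ write $k=j-i$ and $\delta_{ij}=k^2+2pk+j$. Let $\mathcal E$ be the set of $p$ at which some $\delta_{ij}$ with $(i,j)\ne(0,0)$ vanishes. It is a closed discrete set of rationals, disjoint from $(-1,\frac12)$. Put
$$
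g=\tfrac34+|A^2-\tfrac14|+|B^2-\tfrac14|+|\nu^2-\tfrac14|.
$$

**Lemma 6.** *For $p\notin\mathcal E$, equation (7) has a unique formal solution $U_m$ equal to $z^hv^m$ times a power series in $(1/v,w)$ with constant term $1$. It has the form*
$$
\Theta U_m=16^h4^{-m}e^{p\xi+p^2t}\sum_{i,j\ge0}\chi_{ij}\zeta_1^i\zeta_2^j,\qquad\chi_{00}=1.
$$
*Let $p$ range over a vertical strip, staying a fixed distance from $\mathcal E$. Then there is $\lambda>0$ such that, for $0<\xi<t$ and $d=\min(\xi,t-\xi)$,*
$$
\sum_{i,j}|\chi_{ij}|\zeta_1^i\zeta_2^j\le\exp\Big[\frac18+\frac{g\pi^2}\lambda\Big(\frac1{2t}+\frac{t^2}{4d^2}\Big)\Big]. \tag{15}
$$
*For $-\frac12\le\operatorname{Re}p\le0$ one may take $\lambda=1$. The sum is holomorphic in $(p,A,B,n)$, apart from poles at $p\in\mathcal E$.*

*Proof.* Both $(1/v,w)$ and $(\zeta_1,\zeta_2)$ are coordinates at the origin. Equation (13) becomes $\delta_{ij}\chi_{ij}=(\mathcal V\chi)_{ij}$. Since $\mathcal V$ has no constant term, this determines $\chi$.

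We have $\operatorname{Re}\delta_{ij}=k^2+(2\operatorname{Re}p+\frac12)k+\frac{i+j}2$. Treating finitely many $(i,j)$ separately, we get $|\delta_{ij}|\ge\lambda(k^2+i+j)/2$ for some $\lambda>0$. For $-\frac12\le\operatorname{Re}p\le0$ this holds with $\lambda=1$.

Let $\mathcal V^\sharp$ be the series of $\mathcal V$ with its coefficients replaced by their moduli. Since $|\sinh x|\ge|x|$ for real $x$, we have $\mathfrak p(\xi)\le(\pi/2t)^2\sin^{-2}\sigma$. Hence $\mathcal V^\sharp\le g\pi^2/(4d^2)$, and $\mathcal V^\sharp\le g\pi^2/(2t^2)$ at $\xi=t/2$.

Let $N$ be the sum in (15), truncated at a given total degree. The recursion gives
$$
\sum\tfrac12(k^2+i+j)|\chi_{ij}|\zeta_1^i\zeta_2^j\le\lambda^{-1}\mathcal V^\sharp N ,
$$
with the same truncation. For times $s\ge t$ follow the path $\xi(s)=s/2+\eta(s)$, where $\eta(s)=(\xi-t/2)\big(1-(s-t)/t^2\big)_+$. On this path $\zeta_1^i\zeta_2^j=e^{k\eta-(i+j)s/2}$. Since $-k\eta'\le(k^2+\eta'^2)/2$,
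$$
-\frac{dN}{ds}\le\Big(\lambda^{-1}\mathcal V^\sharp+\tfrac12\eta'^2\Big)N .
$$
Now $N\to1$ as $s\to\infty$, and $\frac12\int\eta'^2\le\frac18$. The path stays at distance at least $d$ from $0$ and from $s$, and it is at the midpoint after time $t+t^2$. Integration gives (15).

At a point $p_0\in\mathcal E$ only finitely many $\delta_{ij}$ vanish. So one fixed power of $p-p_0$ removes the poles of all the $\chi_{ij}$. The maximum principle on a circle around $p_0$ gives the last assertion. ∎

### 3.4 Solutions regular at the end points

Put $m''=A-1-m$ and
$$
c(m)=\frac{\Gamma(m-m')}{\Gamma(1-m')\Gamma(1+m)},\qquad\tilde c(m)=\frac{\Gamma(m''-m)}{\Gamma(m''-n)\Gamma(m''+B-n)},
$$
$$
R_m=c(m)U_m+c(m')U_{m'},\qquad\tilde R_m=\tilde c(m)U_m+\tilde c(m'')U_{m''}.
$$

**Lemma 7.** *The following hold as formal series in $z$.*

*(a) For $p\notin\mathbb Q$,*
$$R_m=z^h\sum_k(-z)^k\sum_je_{k,j}\varphi_{m+j}(v),\qquad \varphi_\mu=(v-1)\,{}_2F_1(1-\mu,1-\mu';2;1-v).$$
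*In particular $R_m(z,z)=0$ and $\partial_wR_m(z,z)=z^{h-1}F_m(-z)$.*

*(b) For $p\notin\mathbb Q$ and $\nu>0$, the coefficients of $z^{-mm''}w^{-n}\tilde R_m$ at fixed $w$ are holomorphic for $1/w\in\mathbb C\setminus(-\infty,-1]$.*

*(c) For $-A/2\notin\mathcal E$, the coefficients of $U_0$ at fixed $v$ are polynomials in $v$, and $U_0(z,z)=1$.*

*Proof.* Let $f_j={}_2F_1(\alpha+j,\beta-j;\gamma;x)$ with $\alpha-\beta\notin\mathbb Z$. By Gauss's contiguous relations, $xf_0$ and $x(1-x)f_0'$ are linear combinations of $f_{-1},f_0,f_1$. These are the recurrence and structure relations of Jacobi functions.

(a) We have $\mathcal L\varphi_\mu=-\mu\mu'\varphi_\mu$. For large $v$, Gauss's connection formula gives
$$
\varphi_\mu=c(\mu)v^\mu(1+\cdots)+c(\mu')v^{\mu'}(1+\cdots), \tag{16}
$$
where the dots are power series in $1/v$. By the second expression for $\mathcal T$, the function $\mathcal T\varphi_\mu$ is a combination of $\varphi_{\mu-1},\varphi_\mu,\varphi_{\mu+1}$. Compare the coefficients of $v^{\mu+1}$ and $v^{\mu'+1}$, and then the derivatives at $v=1$. This gives
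$$
\mathcal T\varphi_\mu=\tau(\mu)\varphi_{\mu+1}+\tau(\mu')\varphi_{\mu-1}-\big(\mu\mu'+b+\tau(\mu)+\tau(\mu')\big)\varphi_\mu .
$$
So (3) says exactly that the series in (a) solves (8). By (16), this series splits into $z^hv^m$ and $z^hv^{m'}$, each times a power series in $(1/v,w)$. As $m-m'\notin\mathbb Z$, each part is a formal solution. By uniqueness the parts are $c(m)U_m$ and $c(m')U_{m'}$.

(b) The function $w^n\,{}_2F_1(\mu-n,\mu''-n;1+\nu;-1/w)/\Gamma(1+\nu)$ is an eigenfunction of $\mathcal L_\infty$ with eigenvalue $-\mu\mu''$. For small $w$ it equals $\tilde c(\mu)w^\mu(1+\cdots)+\tilde c(\mu'')w^{\mu''}(1+\cdots)$. The bracket in (9) maps it to a combination of the functions with indices $\mu-1,\mu,\mu+1$. Hence (9) has a formal solution whose coefficient of $z^{mm''+k}$ is a combination of those with indices $m+j$, $|j|\le k$. The divisors in this recursion are $k+j(j+2p+1)\ne0$. Splitting the solution as in (a) identifies it with $\tilde R_m$.

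(c) The operator $\mathcal L$ preserves polynomials of degree at most $k$, with eigenvalues $j(j-A)$ for $0\le j\le k$. The operator $\mathcal T$ raises the degree by at most one. The numbers $k+j(j-A)$ are among the $\delta$'s at $p=-A/2$, so (8) can be solved in polynomials. At $v=1$ equation (8) reduces to $U_z=0$. ∎

To pass from formal to actual regularity we use a special case of Levinson's theorem [18, VII.D.7]:

> If $f$ is holomorphic in the unit disc and $|f(\zeta)|\le e^{\gamma/(\operatorname{Re}\zeta)^2}$, then $|f|\le C(\gamma)$ on $|\zeta|\le\frac12$.

**Lemma 8.** *Let $0<t_0\le1$ and $p\notin\mathbb Q$, and suppose that (15) holds with the same $\lambda$ for both terms of $R_m$. Then $\xi^{1/2}e^{-p^2t}\Theta R_m$ extends to a holomorphic function, even in $\xi$, on $|\xi|<t_0/4$, $|q|<e^{-t_0}$. There it is bounded by*
$$
C\,t_0^{-C}\,|16^h|\,\big(|c(m)|+|c(m')|\big)\exp\Big(|p|t_0+\frac{g\pi^2}{2\lambda t_0}\Big). \tag{17}
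$$
*The constant $C$ depends only on $\lambda$ and on bounds for $\operatorname{Re}p,A,B,n$.*

*Under the hypotheses of Lemma 7, the same holds for $U_0$, with $1$ in place of the coefficients $c$. It also holds for $(t-\xi)^{-\nu-1/2}e^{-(p^2+p)t}\Theta\tilde R_m$ as a function of $(t-\xi,q)$, with coefficients $\tilde c(m),\tilde c(m'')$.*

*Proof.* Expand the function in powers of $q$ at fixed $\xi$. We have $v=\cosh^2(\xi/2)+O(q)$, with even entire coefficients. The coefficients of $\xi^{1/2}e^{-A^2t/4}\Theta$ are even and holomorphic for $|\operatorname{Im}\xi|<\pi$. By Lemma 7(a), the same is true of every coefficient of our function.

Take any partial sum, with $|q|\le e^{-t_0}$ and $|\xi|<t_0/2$. For $\operatorname{Re}\xi>0$, estimate (15) bounds it by (17) times $\exp\big(Ct_0^2/(\operatorname{Re}\xi)^2\big)$. Evenness gives the same bound for $\operatorname{Re}\xi<0$. Levinson's theorem, with $\zeta=2\xi/t_0$, removes the last factor on $|\xi|\le t_0/4$. The partial sums are thus uniformly bounded, so the series converges for $|q|<e^{-t_0}$.

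For $U_0$ use Lemma 7(c). For $\tilde R_m$ use Lemma 7(b) and expand at fixed $t-\xi$. Here $1/w=\sinh^2((t-\xi)/2)+O(q)$, and $w^n\Theta$ is $(t-\xi)^{\nu+1/2}$ times an even function. The prefactor $(t-\xi)^{-\nu-1/2}$ is absorbed into $t_0^{-C}$ and Levinson's majorant. ∎

At $\xi=0$ we have $w_\xi=0$ and $w_{\xi\xi}=\frac12\theta_4(0)^4z(1+z)$. Also $\xi^{1/2}e^{-A^2t/4}\Theta$ is there a nonvanishing holomorphic function of $|q|<1$. Taking two $\xi$-derivatives in Lemma 8 gives
$$
z^hF_m(-z)=(16q)^hH_m(q),\qquad z\,\partial_wU_0(z,z)=\widehat H(q), \tag{18}
$$
with $H_m$ and $\widehat H$ holomorphic for $|q|<1$.

The function $H_m$ is even and meromorphic in $p$, with poles contained in $\mathcal E\cup(-\mathcal E)\cup\frac12\mathbb Z$. A pole at $p=0$ would be simple, so evenness excludes it. Thus there are no poles in $|\operatorname{Re}p|<\frac12$. In vertical strips, away from the poles,
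$$
|H_m(q)|\le Ce^{C|p|}, \tag{19}
$$
locally uniformly in $(q,A,B,n)$.

The nome $q(z)$ is holomorphic on $\mathbb C\setminus(-\infty,-1]$ and vanishes only at $z=0$. Its modulus is less than $1$ there and on both sides of the cut $(-\infty,-1)$. So (18) proves the assertions of Theorem 1 about $F_m$.

Finally, Stirling's formula for $G$ gives, as $|\operatorname{Im}p|\to\infty$ in a vertical strip,
$$
\log|G(\alpha+p)G(\alpha-p)|=\operatorname{Re}\big[p^2\big(\tfrac12\log(-p^2)-\tfrac32\big)\big]-\pi(\operatorname{Re}\alpha-1)|\operatorname{Im}p|+O(\log|p|).
$$
For the four pairs in $\Lambda(m)\Lambda(m')$, the numbers $\alpha-1$ add up to $\nu$. The two sines cancel the factor $e^{2\pi|\operatorname{Im}p|}$ coming from $G(2p)G(-2p)$. Hence, for large $|\operatorname{Im}p|$,
$$
|16^hJ(m)|\le|p|^Ce^{\pi\operatorname{Re}\nu\,|\operatorname{Im}p|},\qquad|c(m)|\le|p|^C. \tag{20}
$$
The factor $e^{p^2t}$ therefore gives Gaussian decay in all the contour integrals below.

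### 3.5 The Stieltjes transform for a small set of parameters

**Proposition 9.** *For real $(A,B,n)$ close enough to $(\frac12,\frac12,-\frac34)$, and $z\notin(-\infty,0]$,*
$$
nzS(z)=\widehat H(q)+\frac n{4\pi i}\int_{\operatorname{Re}p=0}J(m)\,(16q)^hH_m(q)\,dm. \tag{21}
$$

*Proof.* Here $\nu$ is close to $\frac12$ and $g$ is close to $\frac34$, so we may assume $\nu>0$ and $g<1$. Put $K=nJc$ and
$$
\widetilde U=\frac1{2\pi i}\int_{\operatorname{Re}p=-1/2}K(m)\,U_m\,dm,\qquad\tilde u=x^n\widetilde U .
$$
By Lemma 6, $\tilde u$ solves (10) for $0<x<1$. We show that $\tilde u=u$ for large $z$.

*The end $x=0$.* Since $J(m)=J(m')$, we have $J(m'')=J(m+1)$. The relation $G(s+1)=\Gamma(s)G(s)$ gives
$$
\frac{J(m+1)}{J(m)}=\frac{\Gamma(2p)\Gamma(2p+1)}{\Gamma(-2p-1)\Gamma(-2p-2)}\cdot\frac{\Gamma(-m)\Gamma(m')\Gamma(m''-n)\Gamma(m''+B-n)}{\Gamma(1-m')\Gamma(1+m)\Gamma(m-n)\Gamma(m+B-n)}=\frac{c(m)\,\tilde c(m'')}{c(m'')\,\tilde c(m)}.
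$$
So $K/\tilde c$ is invariant under the reflection $m\mapsto m''$ of the contour, and
$$
\widetilde U=\frac1{4\pi i}\int_{\operatorname{Re}p=-1/2}\frac{K(m)}{\tilde c(m)}\,\tilde R_m\,dm. \tag{22}
$$

*The end $x=1$.* In the strip $-\frac12\le\operatorname{Re}p\le0$, the poles of $c$ are cancelled by zeros of $G(2p)G(-2p)$. The only pole of $K$ in the strip is the simple one at $m=0$. From
$$
\frac{nG(1-n)}{\Gamma(1-n)}=-G(-n),\qquad\frac{G(A)G(-A)}{G(1+A)G(1-A)}=-\frac{A\sin\pi A}\pi
$$
we get $\operatorname{Res}_{m=0}nJ=A$. As $c(0)=-1/A$, the residue of $K$ is $-1$. Move the contour to $\operatorname{Re}p=0$ and symmetrise under $m\mapsto m'$:
$$
\widetilde U=U_0+\frac n{4\pi i}\int_{\operatorname{Re}p=0}J(m)\,R_m\,dm. \tag{23}
$$
By (22), (23) and Lemmas 7 and 8, $\tilde u$ is analytic up to $x=0$ and $x=1$, and $\tilde u(1,z)=1$.

*Growth.* Let $t\to0$. We use (23) for $|\sigma|<\pi/8$ and (22) for $|\sigma-\pi/2|<\pi/8$, applying Lemma 8 with $t_0\uparrow t$. In between we use the definition of $\widetilde U$ and (15). In all three regions $\lambda=1$. The bound has three factors.

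- Estimates (15) and (17) contribute $t^{-C}e^{g\pi^2/(2t)}=z^{g/2+o(1)}$.
- By (20), the integral over $m$ contributes at most $C\int(1+|s|)^Ce^{(\pi\nu+Ct)|s|-ts^2}ds=z^{\nu^2/4+o(1)}$.
- By (12) and (14), $x^n/\Theta$ contributes $z^{-\nu^2/4+o(1)}$. Its powers of $\sin\sigma$ and $\cos\sigma$ cancel the powers of $\xi$ and $t-\xi$ in Lemma 8.

By (12), the three regions cover a fixed complex neighbourhood of $0\le x\le1$. On it $|\tilde u|\le z^{g/2+o(1)}=O(z^{1/2})$, while $u$ is bounded.

*Uniqueness.* The function $\Xi=(\tilde u-u)/(1-x)$ is smooth on $[0,1]$, and it is $O(z^{1/2})$ by Cauchy's estimate. By (10),
$$
\big(x+\tfrac{x^2}z\big)\big((1-x)\Xi_{xx}-2\Xi_x\big)+\big(1+\nu+O(\tfrac1z)\big)\big((1-x)\Xi_x-\Xi\big)+O(\tfrac1z)\,\Xi+(1+z)\Xi_z=0 .
$$
Suppose that $\Xi$ is positive somewhere in $[0,1]\times[z_1,\infty)$. Then $\Xi/z$ attains a positive maximum there, at which $\Xi_z\le\Xi/z$. The terms with $x$-derivatives are nonpositive at that point, also when $x=0$ or $x=1$. We obtain $0\le(-\nu+O(1/z))\,\Xi$, which is false if $z_1$ is large. The same argument applies to $-\Xi$.

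So $\widetilde U=U$ for large $z$. Differentiating (23) at $w=z$ gives (21) for large $z$, and then on the slit plane by analyticity. ∎

### 3.6 Continuation in the parameters: proof of Theorem 1

For $\operatorname{Re}A>0$, $\operatorname{Re}B>0$, $\operatorname{Re}n<0$ and $\operatorname{Re}t>0$, write $I(m)=J(m)\,16^he^{-th}H_m(q)$ and put
$$
\Sigma=\frac1{4\pi i}\int_{\operatorname{Re}p=0}I\,dm-\sum_{1\le l<\operatorname{Re}A/2}\operatorname*{Res}_{m=l}I .
$$
The only zeros of $\Lambda$ in the right half-plane are the positive integers. So the only poles that can reach the contour are $m=l$ and $m=A-l$, when $\operatorname{Re}A=2l$. Their residues are opposite, since $I$ is even in $p$. Consequently, for $\operatorname{Re}A$ close to $2l$ on either side,
$$
\Sigma=\frac1{4\pi i}\int_{\operatorname{Re}p=1/4}I\,dm-\frac12\operatorname*{Res}_{m=l}I-\sum_{1\le j<l}\operatorname*{Res}_{m=j}I. \tag{24}
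$$
Each residue is meromorphic in $A$. It is singular only when its pole meets a pole $m=A-j$ or a pole of $H_m$. Thus $\Sigma$ is holomorphic in the parameters, except for poles at a discrete set of rational $A$. By Lemmas 6 and 8, so is $\widehat H$.

Take the Fourier coefficients of $\widehat H+n\Sigma$ along the circle $z=2e^{i\phi}$, $|\phi|<\pi$. They are meromorphic in the parameters. The Fourier coefficients of $nzS(z)$ are rational in the parameters, by (11). The two families agree on a real open set, by Proposition 9, so they agree identically. Hence
$$
nzS(z)=\widehat H+n\Sigma
$$
for all real $B>0$, $n<0$ and irrational $A>0$. This holds on the circle, and therefore on the slit plane.

The right side continues analytically across $-1<z<0$ from above and from below, and $\widehat H$ has no jump there. Stieltjes inversion shows that $\mathcal P_n$ has the density
$$
\frac{S(ye^{-i\pi})-S(ye^{i\pi})}{2\pi i}
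$$
on $(0,1)$. This operation sends $z^{h-1}F_m(-z)$ to $\pi^{-1}\sin(\pi h)\,y^{h-1}F_m(y)$, which gives (4). There is no mass at $0$ or $1$, because $M$ has no atoms.

The right side of (4) is continuous as $n\uparrow0$, and it is continuous in $a\in(-2,0)$. By weak continuity of $\mathcal P_n$, formula (4) extends to $n=0$ and to all $a\in(-2,0)$.

Let now $a_0\ge0$ be rational. By the argument used for $\Sigma$, the right side of (4) is meromorphic in $a$ near $a_0$ and analytic in $y$. For real irrational $a$ it is nonnegative with integral $1$. If it had a pole of order $r\ge1$ at $a_0$, the modulus of the leading coefficient would have integral at most $\lim|a-a_0|^r=0$ on every compact subinterval. So the singularity is removable, and weak continuity identifies the limit with the density at $a_0$. ∎

### 3.7 The edges: proof of Theorem 2

Take $n=0$. By (18) and (19), $y^hF_m(y)=(16\hat q)^h\big(1+O(ye^{C|p|})\big)$, where $16\hat q=y+O(y^2)$. With (20), this justifies Laplace's method on the line $p=is$.

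(i) There are no residues, and as $s\to0$
$$
\Phi(A/2+is)=\frac{4G(A)G(B)G(A+B)\sin(\pi A^2/4)}{\pi\Lambda(A/2)^2}\,s^2+O(s^4).
$$
Since $h-1=a+a^2/4+s^2$ and $\int s^2e^{-Ls^2}ds=\frac12\sqrt\pi\,L^{-3/2}$, the claim follows.

(ii) We have $\Lambda(1+\epsilon)\sim G(B+1)\,\epsilon^2$ as $\epsilon\to0$. So near $a=s=0$,
$$
\Phi(A/2+is)=\widetilde\Phi(s,a)\Big(\frac{s^2}{s^2+a^2/4}+\frac{as^2}{(s^2+a^2/4)^2}\Big),
$$
with $\widetilde\Phi$ holomorphic and $\widetilde\Phi(0,0)=-4B$. As $a\uparrow0$ the bracket tends to $1-\pi\delta_0(s)$. Thus at $a=0$
$$
\mathcal P_0(y)=BF_1(y)+\frac1{4\pi}\int_{\mathbb R}\Phi(1+is)\,y^{s^2}F_{1+is}(y)\,ds,\qquad\Phi(1+is)=-4B+O(s^2).
$$
This proves (ii). For $B=2$, the functional equation of $G$ turns it into (5).

(iii) Let $a$ first be non-integer. Then
$$
\Phi(1+\epsilon)=\frac{\Gamma(a+b+3)}{\Gamma(a)\Gamma(b+2)}\,\epsilon^{-2}\big(1+\ell\epsilon+O(\epsilon^2)\big),
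$$
where, with $\mathsf g=G'/G$,
$$
\ell=\pi(a+1)\cot\pi a+\mathsf g(-a)-2\mathsf g(a)+\mathsf g(a+1)+\mathsf g(a+2)+\mathsf g(a+b+3)-\mathsf g(b+3)-\mathsf g(2)-\psi(1).
$$
The identities $\mathsf g(s)=\frac12(1+\log2\pi)-s+(s-1)\psi(s)$ and $\psi(-a)=\psi(a+1)+\pi\cot\pi a$ reduce $\ell$ to the stated form. Since $h-1=a+a\epsilon+O(\epsilon^2)$, the term $l=1$ of (4) is the stated main term, up to $O(|y^{a+1}|L)$. That main term is holomorphic for $\operatorname{Re}a>0$.

Now fix any $a_0>0$. The density at $a_0$ is the mean of the continued right side of (4) over a small circle around $a_0$. If $a_0$ is an even integer, use the form (24) on this circle. The mean of the main term is its value at $a_0$. The other residues carry the exponents $l(A-l)-1$ with $l\ge2$. The integral carries the exponent $a+a^2/4$, lowered by $\frac1{16}$ when $a_0\ge2$ is even. On a small enough circle all these terms are $O(y^{a_0+\delta})$, uniformly. ∎

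## 4. Discussion and Conclusions

### 4.1 Checks

The following checks are not part of the proof.

In [1] one finds
$$
\mathbb E\,y_*^{-2}=\frac{(a+b+2)\big(a(a+b)+1\big)}{a(a-1)^2}.
$$
Its polar part at $a=1$ is $(b+2)(b+3)(a-1)^{-2}+(b+2)(a-1)^{-1}$. Integrating the main term of Theorem 2(iii) against $y^{-2}$ reproduces both coefficients. The double pole comes from the logarithm.

For $a=b=0$, a rough numerical evaluation of (5), with $H_m$ truncated at order $q^2$ after factoring out $\theta_3(0)^8$, gives $\mathcal P_0(\frac12)\approx0.922$. The Legendre expansion built from the moments listed in [1] gives the partial sums $0.900,\ 0.932,\ 0.917,\ 0.926$ in degrees $2,4,6,8$. They alternate around this value.

### 4.2 Conclusions

We have found the density whose moments were predicted in [1], for every pair of charges $a,b>-2$, together with its edge asymptotics and its deformation by negative powers of the partition function. Its identification with the position of a maximum is proved here for the mollified Gaussian process with $a,b\ge0$. We have not treated that identification for attracting charges or for random matrices, nor the densities in the Laguerre and Hermite limits.

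## Appendix A: the elliptic form of the equation

We prove Lemma 5. Put $C=\theta_4(0)^4$ and $\Pi(w)=w(1+w)(w-z)$. We use the classical identities $w_\xi^2=C\Pi$ and $z_t=-Cz(1+z)$. Let $\omega=\log(\Theta/\varkappa)$, which does not depend on $\varkappa$, and set
$$
Q_1=w_{\xi\xi}+2\omega_\xi w_\xi-w_t,\qquad Q_2=\omega_{\xi\xi}+\omega_\xi^2-\omega_t .
$$
Under $\xi\mapsto\xi+2t$, the function $\theta_4(\xi/2i)$ is multiplied by $-e^{\xi+t}$. Hence
$$\omega_\xi\mapsto\omega_\xi-1,\qquad\omega_t\mapsto\omega_t-2\omega_\xi+1,\qquad w_t\mapsto w_t-2w_\xi .$$
It follows that $Q_1$ and $Q_2$ are even elliptic functions.

At $\xi=0,\ i\pi,\ t+i\pi,\ t$, the exponents of $\Theta$ are $-\frac12,\ \frac12-A,\ \frac12-B,\ A+B-\frac32$. The only pole of $Q_1$ is at $\xi=t$, and it has order at most four. So $Q_1$ is a polynomial in $w$ of degree at most two. Its values at $w=z,0,-1$ are $-z_t$, $(1-A)C\Pi'(0)$ and $(1-B)C\Pi'(-1)$. Therefore
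$$
Q_1=C\Pi\Big(\frac{1-A}w+\frac{1-B}{1+w}+\frac1{w-z}\Big).
$$
Multiplied by $C(w-z)$, equation (7) thus becomes $U_{\xi\xi}+2\omega_\xi U_\xi-U_t+Cnn^*(w-z)U=0$. Equivalently,
$$
\Psi_{\xi\xi}-\Psi_t=\big(Q_2-Cnn^*(w-z)-\varkappa'/\varkappa\big)\Psi .
$$

The even elliptic function $Q_2-Cnn^*(w-z)$ has at most double poles, at the four half-periods. Their coefficients are $\frac34$, $A^2-\frac14$, $B^2-\frac14$ and $(A+B-2)^2-\frac14-4nn^*=\nu^2-\frac14$. So it equals $\mathcal V+\gamma(t)$, and we choose $\varkappa'/\varkappa=\gamma$.

The function $e^\omega$ is a constant times $\zeta_2^{-A/2}$ times a unit. Hence $\gamma$ is holomorphic in $|q|<1$, with value $A^2/4-A/2$ at $q=0$. After normalising $\varkappa$, this gives the stated form of $\Theta$.

As $t\to0$, the modular transformation gives
$$
\omega={\rm const}+\tfrac12\log t-\frac{\xi^2}{4t}+\frac{(1-A-B)\pi^2}{2t}+(A+B-\tfrac32)\log\cos\sigma-\tfrac12\log\sin\sigma+O(e^{-\pi^2/t}).
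$$
The error is holomorphic in $(\sigma,e^{-\pi^2/t})$, so it may be differentiated. Evaluate $\gamma$ at $\xi=t/2$, using
$$C(w-z)\simeq(\pi/t)^2\tan^2\sigma,\qquad\mathfrak p(t/2)=\frac{\pi^2}{2t^2}+O(1/t),\qquad\mathfrak p(t/2+i\pi)=O(1/t).$$
The result is
$$
\gamma(t)=\frac{\pi^2}{t^2}\Big(\frac{1-A-B}2-\frac{\nu^2}4\Big)+O(1/t).
$$
Integrating and adding $\omega$ gives (14). ∎

## Appendix B: from the critical measure to the maximum

We prove Proposition 3. Partition $[0,1]$ into finitely many intervals $I_j$ and put
$$
T_j=\max_{I_j}X_\varepsilon-m_\varepsilon,\qquad N_{\beta,j}=\varepsilon^{-1}\int_{I_j}e^{\beta(X_\varepsilon-m_\varepsilon)}dy .
$$
The main theorem of [14], which builds on [15], gives the following for our field. For each $\beta>1$ there is $c_\beta>0$, depending on $\rho$, such that $(N_{\beta,j})_j$ converges in law to $(c_\beta M(I_j)^\beta S_j)_j$. The $S_j$ are independent of each other and of $M$, with $\mathbb Ee^{-sS_j}=\exp(-s^{1/\beta})$.

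Fix $j$ and drop it from the notation. Let $\langle\cdot\rangle_\beta$ be the Gibbs average on $I$, and let $Y=\varepsilon X_\varepsilon'$. The variance of $Y$ and its covariance with $X_\varepsilon$ are uniformly bounded. Gaussian integration by parts gives $\mathbb E\langle Y^2\rangle_\beta\le C+C\beta\,(\mathbb E\langle Y^2\rangle_\beta)^{1/2}$, so $\mathbb E\langle|Y|\rangle_\beta\le C\beta$.

For $\beta\ge2$ we have
$$
N_\beta\le e^{(\beta-2)T}N_2,\qquad e^{\beta T}\le N_\beta\big(\varepsilon/|I|+\beta\langle|Y|\rangle_\beta\big).
$$
The second inequality bounds a function by its mean plus its total variation. With $\beta=3$, the two inequalities show that $T$ is tight. They then show that $T-\beta^{-1}\log N_\beta\to0$ in probability, as $\varepsilon\to0$ and then $\beta\to\infty$.

As $\beta\to\infty$, $\beta^{-1}\log S_j$ converges in law to a standard Gumbel variable $\mathcal G_j$. Comparison with any subsequential limit of $(T_j)$ forces $\beta^{-1}\log c_\beta$ to converge to a constant $c_\rho$. Hence $(T_j-c_\rho)_j$ converges in law to $(\log M(I_j)+\mathcal G_j)_j$.

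For $a,b\ge0$ the weight $y^a(1-y)^b$ is a uniform limit of step functions. Refining the partition and using the max-stability of the Gumbel law, we get
$$
\Big(\max_{I_j}\,y^a(1-y)^be^{X_\varepsilon-m_\varepsilon-c_\rho}\Big)_j\ \longrightarrow\ \big(Z(\mathbf 1_{I_j})\,e^{\mathcal G_j}\big)_j\quad\text{in law}.
$$
Given $M$, the largest entry on the right has index $j$ with probability $Z(\mathbf 1_{I_j})/Z$. Its value is independent of the index and has the law of $Ze^{\mathcal G}$. The partition is arbitrary and $\mathbb Ee^{n\mathcal G}=\Gamma(1-n)$, so the proposition follows. ∎
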